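# MAD-Bayes HDP Clustering under KL Divergence: A Convex Program with Ratio O(log N / log log N), Optimal under Randomized Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-variance asymptotics (MAD-Bayes) replaces inference in the hierarchical Dirichlet process (HDP) by a penalized clustering problem. A convex relaxation is known to solve the exemplar version of this problem on well-separated data. For the multinomial likelihood used in topic models, the loss is the Kullback–Leibler divergence, and it has remained unknown how close an efficient method can come to the optimum on general data. We show that an exemplar-based convex program with an enlarged dictionary, followed by randomized rounding, has expected approximation ratio $O(\log N/\log\log N)$ on any $N$ probability vectors. We then show that, under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(\log N/\log\log N)$, even when every data point is a single word. Under the weaker randomized Exponential Time Hypothesis, the lower bound is $\log N/(\log\log N)^{O(1)}$.

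## 1 Introduction

MAD-Bayes [3, 4] turns nonparametric Bayesian models into objectives that resemble $k$-means. The manuscript [1] (see also [2]) proposed to optimize these objectives globally, by restricting centers to data points and relaxing the penalties to group norms. It proved that the relaxation is exact for DP and HDP mixtures under separation conditions. We ask how well this approach, or any other, can do without separation.

For metric losses, the exemplar HDP objective is a facility location problem with service installation costs, and constant ratios are known [7, 8]. The main application of the HDP, however, is topic modeling, where the loss is the KL divergence [5, 6]. This loss has no triangle inequality, and a data point can be an infinitely bad center.

The closest earlier results concern flat KL clustering with a prescribed number of clusters. Chaudhuri and McGregor [9] obtained ratio $O(\log N)$ by comparison with the Hellinger distance, and Cicalese and Laber [10] proved APX-hardness. The approximation schemes of [11] need a fixed number of clusters and coordinates bounded away from zero. For the HDP objective with KL loss, we know of no published sublogarithmic ratio or superconstant lower bound.

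We prove that the best polynomial-time ratio has order $\log N/\log\log N$, with the lower bound conditional on randomized Gap-ETH. For word data, the program of [1] attains this order with suitable dissimilarities, rescaled penalties and rounding.

For the upper bound, we split each optimal cluster into $O(\sqrt{\log N})$ pieces, each served by an atom from a polynomial-size dictionary. The atoms are built from the exponential representation of Li and El Gamal [12]. The rounding combines threshold sampling [13] with two-level filtering [7], and stops sampling early as in [14].

The lower bound is the main contribution. We use Manurangsi's method of counting consistent partial assignments [15], with subsampling as in [16], to make a single good topic hard to find. This is not enough for clustering, because a satisfiable formula must yield good topics that cover the whole corpus. Following the idea of Feige and Kilian [17], we obtain the cover from a zero-knowledge encoding. Ours is built from additive secret sharing, in the style of [18].

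## 2 Formulation

The input consists of rational probability vectors $p_1,\dots,p_N$ over a finite vocabulary, a partition of $[N]$ into datasets $\mathcal N_1,\dots,\mathcal N_D$, and rational penalties $\theta,\lambda\ge0$. For a nonempty $S\subseteq[N]$, let $\mu_S$ be the mean of its points and $D(S)$ the number of datasets it meets. The HDP objective of [5] assigns to a partition $\mathcal P$ the value

$$F(\mathcal P)=\sum_{S\in\mathcal P}\Big(\sum_{i\in S}\mathrm{KL}(p_i\|\mu_S)+\theta D(S)+\lambda\Big).\tag{1}$$

Its minimum is OPT. The mean is the best center for a cluster, so the centers in (1) are unrestricted.

We speak of *word data* when each $p_i$ is a point mass. Points are then tokens, datasets are documents, and clusters are topics. A token of word $u$ in topic $S$ has loss $\ln(1/\mu_S(u))$.

Given atoms $q_1,\dots,q_n$ and costs $c_{ij}$, the convex program is

$$\min_{w\ge0,\ \sum_jw_{ij}=1}\ \sum_{i,j}c_{ij}w_{ij}+\theta'\sum_{d,j}\max_{i\in\mathcal N_d}w_{ij}+\lambda'\sum_j\max_iw_{ij}.\tag{2}$$

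In [1], the atoms are the data points.

## 3 Approximation Guarantees

### 3.1 Notation

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $\ln^+x=\max\{0,\ln x\}$. Assume $N\ge16$, and let $L=\max\{\ln N,L_0\}$ for a large absolute constant $L_0$. For nonnegative vectors, define

$$h(p,q)=\sum_u(\sqrt{p_u}-\sqrt{q_u})^2,\qquad \Delta(p,q)=h(p,q)+\sum_{u:\,p_u>0}p_u\min\Big\{L,\ \ln^+\frac{p_u}{4q_u}\Big\}.$$

The function $\sqrt h$ is a metric, $h$ is convex in each argument, and $h(p,q)\le\|p-q\|_1$. We also have

$$x\le4(\sqrt x-\sqrt y)^2\quad\text{whenever }x>4y\ge0.\tag{3}$$

Consequently $h\le\Delta\le5Lh$.

An instance of Gap-3SAT$(\varepsilon,b)$ has $m$ clauses, each on three distinct variables, and each variable occurs in between 1 and $b$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\varepsilon m$ clauses. We use two standard hypotheses about bounded-error randomized algorithms.

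- **Randomized Gap-ETH** [19, 20]. For some constants $\varepsilon,\delta>0$ and $b$, Gap-3SAT$(\varepsilon,b)$ cannot be solved in time $O(2^{\delta m})$. The occurrence bound loses no generality [21].
- **Randomized ETH** [23]. For some $\delta>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$. By sparsification [23] and the quasilinear PCP theorem [22], it follows that for some $\varepsilon,b,c_0$, Gap-3SAT$(\varepsilon,b)$ cannot be solved in time $O(2^{m/(\ln m)^{c_0}})$.

### 3.2 Main Theorems

**Theorem 1.** *There is a randomized polynomial-time algorithm that solves one program of the form (2) and returns a partition with*

$$\mathbb E\,F(\mathcal P)\lesssim\frac{\ln N}{\ln\ln N}\,\mathrm{OPT}.$$

The program uses $c_{ij}=\Delta(p_i,q_j)$, $\theta'=\theta\ln L$ and $\lambda'=\lambda\ln L$.

**Example of word data.** Take the data points as atoms. Then $c_{ij}$ is $0$ for equal words and $L+2$ otherwise. In any topic, at most $\sqrt L$ words have frequency at least $L^{-1/2}$. Give each of these its own exemplar, and send all other tokens to one of them, or to an arbitrary exemplar if there are none. Each of those other tokens pays $L+2$, where before it paid more than $\frac12\ln L$. This proves Lemma 2 below for word data, so no new atoms are needed in this case.

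An algorithm *approximates OPT within* $\gamma$ if, with probability at least $2/3$, it returns a number in $[\mathrm{OPT},\gamma\,\mathrm{OPT}]$. It need not return a partition.

**Theorem 2.** *Consider word data with integer penalties $\theta,\lambda\le N$.*

*(a) Assume randomized Gap-ETH. For every $c$ there is $\alpha>0$ such that no algorithm with running time $O(N^c)$ approximates OPT within $\alpha\ln N/\ln\ln N$ for all large $N$. In particular, no polynomial-time algorithm has ratio $o(\ln N/\ln\ln N)$.*

*(b) Assume randomized ETH. There is a constant $C$ such that no polynomial-time algorithm approximates OPT within $\ln N/(\ln\ln N)^C$ for all large $N$.*

**Remark.** Since Theorem 2 concerns the optimal value, it also bounds the gap of every relaxation of (1) that can be solved in polynomial time. The proof uses $\theta>0$ and gives no lower bound for the flat case $\theta=0$.

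Theorem 2 follows from the next construction. Write $F_0$ for the objective (1) without the terms $\lambda$.

**Proposition 1.** *Fix $\varepsilon$ and $b$. There are constants $z_0,c_1,C_1>0$ with the following property. Let $m$ be large, let $1/z$ be an integer, and suppose $m^{-1/10}\le z\le z_0$. A randomized algorithm with running time $\exp(C_1z\ln(1/z)\,m)$ maps an instance of Gap-3SAT$(\varepsilon,b)$ to word data and positive integers $\theta,\lambda,K$. With probability $1-o(1)$, we have $\sqrt m\le\ln N\le m$ and $\theta,\lambda,K\le N$, and:*

*(i) If the formula is satisfiable, some partition into at most $K$ topics has $F\le6N\ln m$.*

*(ii) If the formula is far, every partition has $F\ge c_1z^4mN$. Moreover, every partition into at most $e^{c_1z^2m}K$ topics has $F_0\ge c_1z^4mN$.*

*Proof of Theorem 2.* The ratio between the two cases is at least

$$\frac{c_1z^4m}{6\ln m}\ \ge\ \frac{c_1z^4}{6}\cdot\frac{\ln N}{\ln\ln N}.\tag{4}$$

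The reduction, followed by a constant number of runs of an $O(N^c)$-time algorithm, takes time $\exp(O((c+1)z\ln(1/z)m))$.

For (a), choose a constant $z$ that makes this time $O(2^{\delta m})$, and take $\alpha<c_1z^4/12$.

For (b), take $1/z=\lceil(\ln m)^{c_0+1}\rceil$. The time is then $2^{o(m/(\ln m)^{c_0})}$. Since $\ln m\le2\ln\ln N$, the ratio (4) exceeds $2\ln N/(\ln\ln N)^{4c_0+6}$ for large $m$. □

Minimizing $F_0$ over partitions into at most $K$ topics is the combinatorial topic model of [6]. Call its optimum $\mathrm{OPT}_K$. The lower bound holds for this model even if polynomially more topics are allowed.

**Corollary 1.** *Assume randomized Gap-ETH. For every $c$ there is $\alpha>0$ such that no $O(N^c)$-time algorithm finds, with probability $2/3$ on all large word data, a partition into at most $N^\alpha K$ topics with $F_0\le\alpha(\ln N/\ln\ln N)\,\mathrm{OPT}_K$.*

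*Proof.* Choose $z$ and $\alpha$ as in (a). Then $N^\alpha\le e^{c_1z^2m}$, so the value of the returned partition distinguishes (i) from (ii). □

### 3.3 Proof of Theorem 1

#### 3.3.1 The truncated divergence

The first lemma is a variant of the comparison between KL and Hellinger costs in [9].

**Lemma 1.** *(a) For probability vectors $p,q$, both $h(p,q)$ and $\sum_up_u\ln^+(p_u/4q_u)$ are at most $\mathrm{KL}(p\|q)$.*

*(b) For every nonempty $S\subseteq[N]$ and every nonnegative vector $q$,*

$$\sum_{i\in S}\mathrm{KL}(p_i\|\mu_S)\le90\sum_{i\in S}\Delta(p_i,q).$$

*Proof.* Let $\phi(x,y)=x\ln(x/y)-x+y$. Its sum over the coordinates of two probability vectors is their KL divergence. We have

$$\max\Big\{(\sqrt x-\sqrt y)^2,\ x\ln^+\frac x{4y}\Big\}\le\phi(x,y)\le9(\sqrt x-\sqrt y)^2+x\ln^+\frac x{4y}.$$

The lower bounds follow from $\ln(x/y)\ge2(1-\sqrt{y/x})$ and $\ln4>1$, and they give (a). The upper bound follows from $\phi\le(x-y)^2/y$ when $x\le4y$, and from (3) otherwise.

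For (b), set

$$q'_u=q_u+\frac1N\sum_{i\in S}p_{iu}\mathbf 1[p_{iu}>4q_u].$$

By (3), $h(q,q')\le\frac4N\sum_{i\in S}h(p_i,q)$. Also $q'\ge q$, and $p_{iu}/q'_u\le N$ whenever $i\in S$ and $p_{iu}>4q_u$. Hence

$$\sum_u\phi(p_{iu},q'_u)\le18\Delta(p_i,q)+18h(q,q').$$

Sum over $i\in S$. The claim follows because the mean minimizes $\sum_{i\in S}\phi(p_{iu},\cdot)$ in each coordinate. □

#### 3.3.2 The dictionary

Let $T=\lfloor\ln L\rfloor$ and $R=\lceil\log_2L\rceil$. Draw independent exponential variables $E^r_{tu}$ of mean 1, for $r\in[R]$, $t\in[T]$ and each word $u$.

Fix an exemplar $a\in[N]$. Define the excess of point $i$ over $a$ by

$$e_{iu}=p_{iu}\mathbf 1[p_{iu}>4p_{au}],\qquad m_i=\|e_i\|_1,\qquad \pi_i=e_i/m_i\ \text{ if }m_i>0.$$

For $m_i>0$, define the hash $H^r_t(i)=\arg\min_uE^r_{tu}/\pi_{iu}$. For $J\subseteq[T]$, the *bucket* $B(i,r,J)$ consists of the points $i'$ with $m_{i'}>0$ and $H^r_t(i')=H^r_t(i)$ for all $t\in J$. Let $\nu_B$ be the average of $\pi_{i'}$ over a bucket $B$.

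For each $a$, the dictionary contains $p_a$ and all vectors $p_a+s\nu_B$. Here $s$ ranges over the powers of two in $[h_{\min}/N,4]$, where $h_{\min}$ is the least nonzero value of $h(p_i,p_{i'})$. If all points coincide, only $p_a$ is needed. Since $2^T\le L$, the dictionary has polynomial size. The atoms need not be normalized.

**Lemma 2.** *For each fixed nonempty $S\subseteq[N]$, one can choose a set $\mathcal Q_S$ of at most $\sqrt L$ atoms, depending on the exponential variables, such that*

$$\mathbb E\sum_{i\in S}\min_{q\in\mathcal Q_S}\Delta(p_i,q)\lesssim\frac L{\ln L}\sum_{i\in S}\mathrm{KL}(p_i\|\mu_S).$$

*Proof.* Write $\mu=\mu_S$ and $\kappa_i=\mathrm{KL}(p_i\|\mu)$. Choose $a\in S$ minimizing $h(p_a,\mu)$, and let $\bar s$ be the average of $h(p_i,p_a)$ over $S$. Convexity and Lemma 1(a) give

$$h(p_a,\mu)\le\bar s\le\frac4{|S|}\sum_{i\in S}\kappa_i.$$

If $\bar s=0$, the atom $p_a$ suffices. Otherwise choose an available scale $s\in[\bar s,2\bar s]$ and put $g_i=\kappa_i+s$. Then

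$$\sum_{i\in S}g_i\le9\sum_{i\in S}\kappa_i,\qquad h(p_i,p_a)\le2g_i,\qquad m_i\le8g_i.$$

It is enough to serve each $i\in S$ at expected cost $\lesssim g_iL/\ln L$.

**First part: the cost of an atom.** Let $U=\{u:\mu_u>4p_{au}\}$. By (3), $\mu(U)\le4s$. For a probability vector $\nu$, define

$$\mathcal R_i(\nu)=\sum_{u\in U}\pi_{iu}\ln^+\frac{\pi_{iu}}{\nu_u}.$$

We claim that

$$\Delta(p_i,p_a)\lesssim g_i+Lm_i,\qquad \Delta(p_i,p_a+s\nu)\lesssim g_i+m_i\mathcal R_i(\nu),\tag{5}$$

where the second bound is for $m_i>0$.

In both cases the Hellinger term is $\lesssim g_i$, and only the support of $e_i$ contributes to the logarithmic term. Outside $U$ we have $p_{au}\ge\mu_u/4$, so these coordinates contribute at most $\kappa_i+m_i\ln4$. The coordinates in $U$ contribute at most $Lm_i$. This proves the first bound.

For the second, let $m^*=\sum_{u\in U}e_{iu}$. The coordinates in $U$ contribute at most $m_i\mathcal R_i(\nu)+m^*\ln^+(m_i/s)$. The log-sum inequality and Lemma 1(a) give $m^*\ln^+(m^*/16s)\le\kappa_i$. Therefore

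$$m^*\ln^+(m_i/s)\le m^*\ln(m_i/m^*)+m^*\ln16+\kappa_i\lesssim g_i.$$

**Second part: short descriptions of buckets.** Fix $r$ and omit it from the notation. Let $\mathrm{rk}_t(u)$ be the rank of $u\in U$ in increasing order of $E_{tu}/\mu_u$. For $m_i>0$, set

$$\sigma_t(i)=\begin{cases}1+\mathrm{rk}_t(H_t(i))&\text{if }H_t(i)\in U,\\1&\text{otherwise.}\end{cases}$$

Let $B_t(i)$ be the bucket of $i$ for $J=\{t'\le t:H_{t'}(i)\in U\}$. It is determined by the sequence $(\sigma_1(i),\dots,\sigma_t(i))$.

Define the *weight* of a sequence as $\sum_{t'}\ln(4\sigma_{t'}^2)$, and call the sequence *short* if its weight is at most $\frac14\ln L$. Since $\sum_{\sigma\ge1}1/(4\sigma^2)<1/2$, the sum of $e^{-\text{weight}}$ over all finite sequences is at most 2. Thus there are at most $2L^{1/4}$ short sequences.

Let $\mathcal Q_S$ consist of $p_a$ and the atoms $p_a+s\nu_{B_t(i)}$ with short sequences, over all $r$. Its size is at most $1+2RL^{1/4}\le\sqrt L$.

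We bound the expected weight by the rank argument of [12]. The hash $H_t(i)$ has law $\pi_i$. The minimum $\omega=\min_uE_{tu}/\pi_{iu}$ is exponential with mean 1 and independent of the hash. Given $H_t(i)=u$ and $\omega$, every other $E_{tv}$ stochastically dominates an exponential of mean 1. So for $u,v\in U$, the word $v$ precedes $u$ with conditional probability at most $\omega\pi_{iu}\mu_v/\mu_u$. Hence

$$\mathbb E[\mathrm{rk}_t(u)\mid H_t(i)=u]\le1+4s\pi_{iu}/\mu_u.$$

Jensen's inequality and $\ln(2+xy)\le\ln^+y+1+x$ now give

$$\mathbb E\ln(4\sigma_t(i)^2)\le\ln4+2\sum_{u\in U}\pi_{iu}\ln\Big(2+\frac{16s}{m_i}\cdot\frac{e_{iu}}{4\mu_u}\Big)\le\frac{60g_i}{m_i}.\tag{6}$$

**Third part: some short bucket is good.** Let $\tau=\lfloor m_i\ln L/(960g_i)\rfloor\le T$. If $\tau=0$, the first bound in (5) suffices. Assume $\tau\ge1$. By (6) and Markov's inequality, the first $\tau$ symbols form a short sequence with probability at least $3/4$.

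Write $B_t=B_t(i)$, and condition on the exponential variables of steps $1,\dots,t-1$. Given also $H_t(i)=u\in U$, a point $i'$ has the same hash with probability at most $\pi_{i'u}/\pi_{iu}$. The conditional mean of $|B_t|/|B_{t-1}|$ is therefore at most $\min\{1,\nu_{B_{t-1}}(u)/\pi_{iu}\}$. By Jensen's inequality,

$$\mathbb E\sum_{t=1}^\tau\mathcal R_i(\nu_{B_{t-1}})\le\mathbb E\sum_{t=1}^\tau\ln\frac{|B_{t-1}|}{|B_t|}\le L.$$

So with probability at least $3/4$, some $t<\tau$ has $\mathcal R_i(\nu_{B_t})\le4L/\tau$.

Both events occur with probability at least $1/2$. In that case (5) gives an atom in $\mathcal Q_S$ of cost $\lesssim g_i+m_iL/\tau\lesssim g_iL/\ln L$. All $R$ independent repetitions fail with probability at most $1/L$, and then $p_a$ costs $\lesssim Lg_i$. □

#### 3.3.3 Rounding

For a feasible $w$, let

$$\zeta_{dj}=\max_{i\in\mathcal N_d}w_{ij},\qquad\xi_j=\max_iw_{ij},\qquad P=\theta\sum_{d,j}\zeta_{dj}+\lambda\sum_j\xi_j.$$

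**Lemma 3.** *From $w$ one can sample, in polynomial time, a partition with*

$$\mathbb E\,F\lesssim\sum_{i,j}\Delta(p_i,q_j)w_{ij}+P\ln L.$$

*Proof.* We first construct a backup assignment. Let $r_i^2=2\sum_jw_{ij}h(p_i,q_j)$ and $W_i=\{j:h(p_i,q_j)\le r_i^2\}$. By Markov's inequality, $\sum_{j\in W_i}w_{ij}\ge1/2$.

Within each dataset, scan the points by increasing $r_i$. Keep a point if its set $W_i$ is disjoint from those of the points already kept. Dataset $d$ keeps at most $2\sum_j\zeta_{dj}$ points. Apply the same scan to the kept points of all datasets together. At most $2\sum_j\xi_j$ survive, and each survivor chooses an atom from its own set.

Each point follows the point that blocked it in the first scan, or itself if it was kept, and then does the same in the second scan. It reaches an atom within $\sqrt h$-distance $5r_i$. The backup assignment thus has penalty at most $2P$, and it gives point $i$ a $\Delta$-cost of at most

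$$125Lr_i^2\le250L\sum_jw_{ij}\Delta(p_i,q_j).\tag{7}$$

Now run $\lceil n\ln L\rceil$ rounds, where $n$ is the number of atoms. In each round, choose $j\in[n]$ and $x\in(0,1]$ uniformly. The unassigned points with $w_{ij}\ge x$ form a cluster with atom $q_j$. Points left at the end use the backup assignment.

Each round has expected penalty at most $P/n$. During the rounds, point $i$ receives atom $j$ with probability at most $w_{ij}$. It is left over with probability at most $(1-1/n)^{n\ln L}\le1/L$, which cancels the factor $L$ in (7). Finally, Lemma 1(b) converts the $\Delta$-cost of each cluster into its KL loss. □

**Summary of Sections 3.3.1–3.3.3.** Apply Lemma 2 to every cluster of an optimal partition. Each cluster splits into at most $\sqrt L$ pieces, and no piece has a larger penalty than the cluster. The expected optimum of (2) is therefore

$$\lesssim\Big(\frac L{\ln L}+\sqrt L\,\ln L\Big)\mathrm{OPT}\lesssim\frac{\ln N}{\ln\ln N}\,\mathrm{OPT}.$$

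Program (2) is a linear program of polynomial size, and its costs are needed only to within a factor of two. Lemma 3 completes the proof of Theorem 1. □

### 3.4 Proof of Proposition 1

The notation of this section is independent of Section 3.3. Constants may depend on $\varepsilon$ and $b$. We take $z_0$ small and then $m$ large.

#### 3.4.1 Checks that reveal nothing

We work over $\mathbb F_2$. Represent each variable $x$ by two *bits*, with $x=x^0+x^1$. A clause holds exactly when a product of three factors vanishes, where each factor is $x^0+x^1$ or $(1+x^0)+x^1$. Treat each factor as a sum of the two displayed terms, and expand the product as $f_0+\dots+f_7$. Each $f_\sigma$ depends on one bit of each of the three variables.

Give the clause eight new bits $y_0,\dots,y_7$ and eight *checks*

$$y_{\sigma+1}=y_\sigma+f_\sigma,\qquad\sigma\in\mathbb Z_8.\tag{8}$$

There are $V$ bits in total, with $8m\le V\le14m$. Each check involves five bits, and each bit lies in at most $4b$ checks. Summing (8) shows that a violated clause forces a violated check. If the formula is far, every assignment therefore violates at least $\varepsilon m$ of the $8m$ checks.

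Two checks *conflict* if their clauses share a variable. Each check conflicts with at most $24b$ checks, including itself.

Finally, represent each bit as the sum of five *cells*. A check then involves 25 cells and has $2^{24}$ solutions on them. Write $\mathrm{cells}(\Gamma)$ for the cells involved in a set $\Gamma$ of checks.

**Lemma 4.** *If the formula is satisfiable, there is a random assignment $X$ of all cells, always satisfying every check, with the following property. Let $\Gamma$ be a set of pairwise nonconflicting checks, and let $Y$ contain at most four cells of each bit. Then the restriction of $X$ to $Y\cup\mathrm{cells}(\Gamma)$ is uniform among the assignments that satisfy $\Gamma$.*

*Proof.* Fix a satisfying assignment. Choose $x^0$ for each variable and $y_0$ for each clause independently and uniformly. These choices determine all bits, consistently with (8). Then choose the five cells of each bit uniformly subject to their sum.

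The checks in $\Gamma$ come from distinct clauses with disjoint variables. So their variable bits and their bits $y_\sigma$ are jointly uniform, and (8) determines their bits $y_{\sigma+1}$. Hence $X$ is uniform over the solutions on $\mathrm{cells}(\Gamma)$. Conditional on all bits and on these cells, the remaining cells of $Y$ are independent and uniform, because $Y$ omits a cell of every bit. □

#### 3.4.2 The corpus

Call a set of cells *thin* if it contains at most two cells of each bit. With $Z=1+5z+10z^2$, we have

$$\sum_{A\text{ thin}}z^{|A|}=Z^V.$$

Under these weights the mean of $|A|$ is at most $5zV$, so sizes up to $10zV$ carry at least half of the total. We can therefore compute $\ell\le10zV$ such that the number $I$ of thin sets of size $\ell$ satisfies

$$Iz^\ell\ge Z^V/V.\tag{9}$$

In particular, $I\ge e^{zV}/V$. Set

$$k=\Big\lfloor\frac{z^2m}{2^{24}b}\Big\rfloor,\qquad\eta=\frac{\varepsilon k}{32},\qquad t=\Big\lceil\frac{16V}\eta\Big\rceil,\qquad M=V^5.$$

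Then $\eta=\Theta(z^2m)$ and $M\le\min\{I,e^{\eta/2}\}$.

Let $J$ be the number of sets of $k$ pairwise nonconflicting checks, and let $r=IJ$. For small $z_0$,

$$J\ge\frac{(8m-24bk)^k}{k!}\ge\frac{(8m)^k}{k!}\,e^{-\eta}.\tag{10}$$

We now define words and documents.

- A *candidate word* is a thin set $A$ of size $\ell$, together with an assignment of its cells.
- A *document* consists of a thin set $A'$ of size $\ell$, a set $\Gamma$ of $k$ pairwise nonconflicting checks, and an assignment of $A'\cup\mathrm{cells}(\Gamma)$ that satisfies $\Gamma$.

The *width* of a triple $(A,A',\Gamma)$ is $|A\cup A'\cup\mathrm{cells}(\Gamma)|$. Let $\omega$ be the most common width. At least $Ir/(6V)$ of the $Ir$ triples have this width. Put $\rho=2^{k-\omega}$.

Keep each candidate word independently with probability $M/I$. A document contains one token of a kept word exactly when their triple has width $\omega$ and their assignments agree on all common cells. Discard empty documents and unused words. Set

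$$\theta=V^2,\qquad\lambda=V^2r,\qquad K=V/\rho.$$

There are at most $2^\ell\binom{5V}\ell$ candidate words and at most $2^{\ell+25k}\binom{5V}\ell\binom{8m}k$ documents. So both the running time and $N$ are at most $\exp(O(z\ln(1/z)m))$. For small $z_0$, this gives $\ln N\le m$.

A *literal* is a pair consisting of a cell and a value. For a set $\Lambda$ of literals, let $W(\Lambda)$ be the number of candidate words all of whose literals lie in $\Lambda$.

**Lemma 5.** *With probability $1-o(1)$, the following all hold.*

1. *$N\ge V^4r/(12\rho)$.*
2. *Every assignment of all cells agrees with at most $2M$ kept words.*
3. *Every $\Lambda$ that contains the literals of $t$ distinct kept words has $W(\Lambda)>Ie^{-\eta}$.*

*Proof.* Each triple of width $\omega$ supports exactly $1/\rho$ agreeing pairs of a candidate word and a document. Thus $\mathbb EN\ge Mr/(6V\rho)$. One candidate word contributes at most $r/\rho$ tokens, so $\operatorname{Var}N\le(r/\rho)\,\mathbb EN$. By Chebyshev's inequality, the first statement fails with probability at most $24V/M$.

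A full assignment agrees with exactly $I$ candidate words. By the Chernoff bound, the second statement fails with probability at most $2^{5V}e^{-M/3}$.

If $W(\Lambda)\le Ie^{-\eta}$, the probability that $t$ of its words are kept is at most $(Me^{-\eta})^t\le e^{-8V}$. There are $2^{10V}$ sets $\Lambda$, and $2^{10V}e^{-8V}=o(1)$. □

Assume these three statements from now on. The first implies $\theta,\lambda,K\le N$ and $\ln N\ge\ln I\ge\sqrt m$. It also gives

$$Kr\le12N/V^3.\tag{11}$$

#### 3.4.3 The satisfiable case

Apply Lemma 4 with $Y=A\cup A'$. For every token, $X$ agrees with both its word and its document with probability exactly $\rho$.

Take $K$ independent copies of $X$. The expected number of tokens that agree with no copy is at most $Ne^{-\rho K}=Ne^{-V}<1$. So some choice of $K$ copies covers every token. Assign each token to the first copy that agrees with it.

Each resulting topic has at most $2M$ distinct words, so its average loss is at most $\ln(2M)$. It meets at most $r$ documents, one for each pair $(A',\Gamma)$. By (11),

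$$F\le N\ln(2M)+K(\theta r+\lambda)\le N\ln(2V^5)+24N/V\le6N\ln m.$$

This proves (i).

#### 3.4.4 The far case

**Lemma 6.** *If the formula is far, any $t$ distinct kept words occur together in at most $re^{-\eta}$ documents.*

*Proof.* Let $\Lambda$ be the set of literals of these words. Let $\Lambda'$ consist of the literals whose opposite is not in $\Lambda$. A document that contains all $t$ words has all its literals in $\Lambda'$.

If a cell has $j$ literals in $\Lambda$, it has $2-j$ in $\Lambda'$. Call a bit *defective* if $j\ne1$ for one of its cells, and let $u$ be the number of defective bits.

A document is determined by its assigned thin set and by its $k$ pairs of a check and a solution. We count the two parts separately.

**First part: thin sets.** For a bit whose cells have counts $\mathbf j=(j_1,\dots,j_5)$, put

$$P(\mathbf j)=1+z\sum_aj_a+z^2\sum_{a<a'}j_aj_{a'}.$$

Then $z^\ell W(\Lambda)\le\prod_{\text{bits}}P(\mathbf j)$, and $z^\ell W(\Lambda')\le\prod_{\text{bits}}P(\mathbf 2-\mathbf j)$. Expanding the product for one bit gives

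$$P(\mathbf j)P(\mathbf 2-\mathbf j)=1+10z+\big(45-|\{a:j_a\ne1\}|\big)z^2+O(z^3).$$

This equals $Z^2$ for a nondefective bit. For a defective bit it is at most $Z^2e^{-z^2/2}$, provided $z_0$ is small. By (9),

$$W(\Lambda)W(\Lambda')\le V^2I^2e^{-z^2u/2}.$$

The third statement of Lemma 5 now yields

$$W(\Lambda')\le V^2I\,e^{\eta-z^2u/2}.\tag{12}$$

**Second part: checks.** Let $Q$ be the number of pairs of a check and a solution with all literals in $\Lambda'$.

On nondefective bits, $\Lambda'$ prescribes every cell. Extend these values arbitrarily to a full assignment. A check with no defective bit contributes at most one pair, and only if this assignment satisfies it. Such checks therefore contribute at most $8m-\varepsilon m$ pairs. There are at most $4bu$ other checks, and each contributes at most $2^{24}$ pairs. By the choices of $k$ and $\eta$,

$$Q^k\le(8m)^k\Big(1-\frac\varepsilon8+\frac{2^{23}bu}m\Big)^k\le(8m)^k\,e^{-4\eta+z^2u/2}.\tag{13}$$

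The terms in $u$ cancel between (12) and (13). Using (10), the number of documents is at most

$$W(\Lambda')\,\frac{Q^k}{k!}\le V^2IJe^{-2\eta}\le re^{-\eta}.\qquad□$$

Set $H=\eta/(2(t+1))$. Then $H\ge\eta^2/(36V)=\Omega(z^4m)$ and $tH\le\theta$.

Consider any topic $S$. Call a word *frequent* if its probability under $\mu_S$ is at least $e^{-H}$. There are at most $e^H$ frequent words. The tokens of $S$ fall into three classes.

- **Tokens of infrequent words.** Each has loss at least $H$.
- **Frequent tokens in documents with fewer than $t$ frequent tokens in $S$.** Each such document pays $\theta\ge tH$, which is at least $H$ per token.
- **All other tokens.** Their documents contain $t$ distinct frequent words. By Lemma 6, there are at most $e^{tH}re^{-\eta}$ such documents. Each has at most $e^H$ frequent tokens, so this class has size at most $re^{-\eta/2}$.

It follows that

$$\sum_{i\in S}\mathrm{KL}(p_i\|\mu_S)+\theta D(S)\ \ge\ H\big(|S|-re^{-\eta/2}\big).\tag{14}$$

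Since $\lambda=\theta r\ge Hr$, summing (14) gives $F\ge HN$ for every partition. If the partition has at most $e^{\eta/2}K$ topics, then (14) and (11) give

$$F_0\ge H(N-Kr)\ge HN/2.$$

Choose $c_1$ so that $H/2\ge c_1z^4m$ and $\eta/2\ge c_1z^2m$. This proves (ii) and Proposition 1. □
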